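\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
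\newtheorem{ass}{Assumption}

\begin{document}

\title{Almost everywhere well-posedness of forward-backward dynamics for nonconvex problems with block structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forward-backward dynamical system that Bo\c{t} and Kanzler associate with the minimization of $f(x)+g(y)+H(x,y)$. Here $f$ and $g$ are proper and lower semicontinuous, $\nabla H$ is $L$-Lipschitz, and all three functions are bounded below. For stepsizes at most $1/(2L)$ we prove that almost every starting point has exactly one global, locally absolutely continuous trajectory, provided that the number of nonconvex functions among $f$ and $g$ does not exceed the number of explicit equations in the system. With one more nonconvex function, global existence can fail on an open set, whatever the stepsizes. If both equations are explicit, no convexity is needed and the result holds for all stepsizes below $1/L$, which is sharp. The exceptional null set cannot be removed, even for existence: for arbitrary stepsizes we construct a fully explicit system in $\R^4$ with a starting point that has no local trajectory. The main tool is a non-branching theorem for vector fields of bounded variation that satisfy a one-sided angle condition and may have singular divergence.
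\end{abstract}

\noindent\textbf{AMS subject classification.} 34A12, 34A60, 37N40, 49J52, 90C26

\section{Introduction}

Our starting point is the problem
\begin{equation}\label{p}
\min_{(x,y)\in\R^n\times\R^m} f(x)+g(y)+H(x,y),
\end{equation}
with the standing hypotheses of \cite{bk}.

\begin{ass}\label{A1}
The functions $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and bounded below. The function $H$ is differentiable and bounded below, and $\nabla H$ is $L$-Lipschitz for some $L>0$.
\end{ass}

Let $\lambda,\mu\in[0,1]$, $\gamma_1,\gamma_2>0$ and $c_i:=\gamma_iL$. Bo\c{t} and Kanzler \cite{bk} attach to \eqref{p} the system
\begin{equation}\label{dyn}
\dot z(t)+z(t)\in\T(z(t)),\qquad z(0)=z_0,
\end{equation}
where $z=(x,y)$ and $\T(x,y)$ is the set of all pairs $(p,q)$ with
\begin{equation}\label{T}
\begin{cases}
p\in\prox_{f/c_1}\big(x-\frac1{c_1}\nabla_xH(x,(1-\mu)q+\mu y)\big),\\[2pt]
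q\in\prox_{g/c_2}\big(y-\frac1{c_2}\nabla_yH((1-\lambda)p+\lambda x,y)\big).
\end{cases}
\end{equation}
We call the first equation \emph{explicit} if $\mu=1$ and the second one \emph{explicit} if $\lambda=1$. The Euler scheme of \eqref{dyn} is the under-relaxed iteration
\begin{equation}\label{euler}
z^{i+1}\in(1-h)z^i+h\,\T(z^i)\qquad\forall i\ge0 .
\end{equation}
For $h=1$ it is the PALM algorithm \cite{bst} when $(\lambda,\mu)=(0,1)$, and the forward-backward algorithm \cite{abs} when $(\lambda,\mu)=(1,1)$.

Much of the interest of these algorithms lies in nonconvex terms such as sparsity, rank or binary constraints. The standard existence theory in continuous time does not reach such terms. It assumes convexity, which makes the proximal maps Lipschitz; see Abbas and Attouch \cite{aa}, Bo\c{t} and Csetnek \cite{bc}, and \cite[Section~3]{bk}. For nonconvex $f$ and $g$, the existence of a trajectory is a hypothesis in \cite{bk}. Niu's related theory of the difference-of-convex flow \cite{niu} is developed for $C^2$ components. The obstacle is that $\T$ becomes discontinuous and has nonconvex values.

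Bressan, Cellina and Colombo \cite{bcc} proved existence for upper semicontinuous inclusions with nonconvex, cyclically monotone right-hand side, and Ancona and Colombo \cite{anc} allowed a continuous additive perturbation. For one-sided Lipschitz fields in the expansive direction, the Filippov trajectory is unique for almost every starting point; see Cardaliaguet and Souganidis \cite{cs} and Lions and Seeger \cite{ls}. These are the results closest to ours, and they cover $H=0$. In \eqref{T}, however, the coupling acts inside the discontinuous map. For $\lambda=\mu=1$ this amounts to a change of metric involving $\nabla^2H$, and under Assumption~\ref{A1} that metric is only measurable.

The theory of DiPerna and Lions \cite{dl}, Ambrosio \cite{amb}, and Bianchini and Bonicatto \cite{bb} gives uniqueness among \emph{families} of trajectories with controlled density; see also \cite{abrv}. Uniqueness of the individual trajectory for almost every starting point is a stronger property. For divergence-free fields in $W^{1,r}$ on a $d$-dimensional space, it holds if $r>d$ (Caravenna and Crippa \cite{cc}) and can fail if $r<d$ (Bru\'e, Colombo and De Lellis \cite{bcd}). The fields arising from \eqref{T} are merely of bounded variation, and their divergence has in general a singular part.

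In this paper we determine how much nonconvexity \eqref{dyn} tolerates under Assumption~\ref{A1}. Solutions are locally absolutely continuous curves; Remark~\ref{notion} compares this notion with that of \cite{bk}. Let $k\in\{0,1,2\}$ be the number of explicit equations.
\begin{itemize}
\item If at most $k$ of the functions $f,g$ are nonconvex and $\min\{\gamma_1,\gamma_2\}\ge2$, then almost every $z_0$ has exactly one global solution. It is the limit of \eqref{euler} as $h\downarrow0$, whichever proximal points are chosen. For $k=2$ it suffices that $\min\{\gamma_1,\gamma_2\}>1$ (Theorem~\ref{main}).
\item If $k<2$ and $k+1$ functions are nonconvex, global existence can fail on an open set, for any $\gamma_1,\gamma_2$. The bound $1$ for $k=2$ is also optimal (Examples~\ref{ex1} and~\ref{ex2}).
\item For $k=2$ and any $\gamma_1,\gamma_2$, there are data for which some starting point has no solution on any interval (Theorem~\ref{nosol}). This cannot happen if $H$ is $C^2$ and $\min\{\gamma_1,\gamma_2\}>1$ (Remark~\ref{C2}).
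\end{itemize}
In particular, the PALM flow tolerates one arbitrary nonconvex block, but in general not two. We do not study the behavior as $t\to+\infty$.

Section~\ref{sec2} collects the tools that we quote. Section~\ref{sec3} contains the main ingredient, a non-branching theorem for fields of bounded variation whose increments stay a fixed angle away from the direction opposite to the displacement. In Section~\ref{sec4} we apply it to \eqref{dyn}. Section~\ref{sec5} constructs the starting point without trajectory, and Section~\ref{sec6} gives the examples.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $B_r(x)$ for open balls, $\Leb^d$ for Lebesgue measure, and $\iota_D$ for the function equal to $0$ on $D$ and $+\infty$ elsewhere. The matrix $\xi\otimes\eta$ maps $h$ to $\ip\eta h\xi$.

\begin{Def}
A \emph{solution} of \eqref{dyn} on an interval starting at $0$ is a locally absolutely continuous curve with $z(0)=z_0$ that satisfies the inclusion for a.e.\ $t$. It is \emph{global} if the interval is $[0,+\infty)$.
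\end{Def}

\begin{remark}\label{notion}
The strong solutions of \cite{bk} also require $f(\dot x+x)$ and $g(\dot y+y)$ to be locally absolutely continuous, and the asymptotic analysis there assumes the same of $\dot z$. These requirements have to be dropped. Take $f(0)=0$, $f(x)=\frac12$ for $x\ne0$, $g=0$, $H=\frac14(x-4)^2$ and $c_1=1$. Every global solution with $x_0\in(-6,-2)$ reaches $x=-2$. There $\dot x$ jumps from $2$ to $3$, and $f(\dot x+x)$ jumps from $0$ to $\frac12$.
\end{remark}

\begin{remark}\label{facts}
We use the following known facts.
\begin{enumerate}[i)]
\item Let $F$ be proper, lower semicontinuous and bounded below on $\R^d$. Then $\prox_F(u):=\argmin_p\{F(p)+\frac12|p-u|^2\}$ has nonempty values and closed graph \cite{rw}. The function
$$\phi_F(u):=\sup_p\big\{\ip pu-\tfrac12|p|^2-F(p)\big\}$$
is convex and at most $\frac12|u|^2-\inf F$. Hence $\partial\phi_F$ has linear growth and is single-valued a.e. Moreover $\prox_F\subseteq\partial\phi_F$.
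\item Let $\Phi:\R^d\rightrightarrows\R^d$ have nonempty values, closed graph and linear growth. Then $\dot z\in\conv\Phi(z)$ is solvable from every point, every solution extends to a global one, and the solutions starting in a compact set form a compact subset of $C([0,T];\R^d)$. A uniform limit $z$ of equi-Lipschitz curves $z_j$ is a solution if, for a.e.\ $t$, all cluster points of $\dot z_j(t)$ lie in $\conv\Phi(z(t))$. The last statement also holds when $\Phi$ depends on $t$. See \cite[Chapters~1 and~2]{ac}.
\item For $\ba\in BV_{\rm loc}(\R^d;\R^d)$ write $D\ba=N|D\ba|$. By Alberti's theorem \cite{alb}, $N$ has rank one a.e.\ with respect to the singular part of $|D\ba|$. We also use the Poincar\'e inequality, the compactness theorem and the $L^1$ estimate for translations in $BV$ \cite[Chapter~3]{afp}.
\item (Whitney--Glaeser \cite{gl}.) Let $D\subseteq\R^d$, $H_0:D\to\R$ and $V:D\to\R^d$ satisfy
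$$|V(a)-V(b)|\le\delta|a-b|,\qquad |H_0(b)-H_0(a)-\ip{V(a)}{b-a}|\le\delta|a-b|^2\qquad\forall a,b\in D.$$
Then some $H\in C^1(\R^d)$ has $H=H_0$ and $\nabla H=V$ on $D$, and $\nabla H$ is $C_d\delta$-Lipschitz.
\end{enumerate}
\end{remark}

\section{Non-branching under an angle condition}\label{sec3}

In this section $x,y,z$ are points of $\R^d$. Fix $\kappa\in[0,1)$. A map $A:\R^d\rightrightarrows\R^d$ satisfies the \emph{angle condition} if
\begin{equation}\label{Q}
\ip{v-v'}{y-y'}\ge-\kappa\,|v-v'|\,|y-y'|\qquad\forall v\in A(y),\ v'\in A(y').
\end{equation}
For $\kappa=0$ this is monotonicity. For $\kappa>0$ it gives no one-sided Lipschitz bound. An infinitesimal form of \eqref{Q} appears in the invertibility theory of Kovalev and Onninen \cite{ko}.

\subsection{Two preparatory results}

Let $A$ satisfy \eqref{Q} and have a selection $\ba\in BV_{\rm loc}$. We write $\fm:=|D\ba|$ and $D\ba=N\fm$, and $\fm^s$ is the singular part of $\fm$. Put $\kappa_0:=\sqrt{1-\kappa^2}$ and $K:=20/\kappa_0$. A pair $(\xi,\eta)$ of unit vectors is called \emph{transversal} if $\ip\xi\eta\ge\kappa_0$.

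\begin{lemma}\label{osc}
The following statements hold.
\begin{enumerate}[(i)]
\item If $\bar a$ is the mean of $\ba$ on $B_{2r}(x)$, then $|v-\bar a|\le C(d,\kappa)\,r^{1-d}\fm(B_{2r}(x))$ for all $y\in B_r(x)$ and $v\in\conv A(y)$.
\item At $\fm^s$-a.e.\ point, $N=\xi\otimes\eta$ for a transversal pair $(\xi,\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v\in A(y)$ and $c\in\R^d$, and let $h\ne0$ satisfy $\ip h{v-c}\ge\frac{1+\kappa}2|h||v-c|$. With $e:=\ba(y+h)-c$, condition \eqref{Q} gives $|e|-\frac{1+\kappa}2|v-c|\ge-\kappa(|e|+|v-c|)$. Hence
\begin{equation}\label{cone}
|v-c|\le\frac4{1-\kappa}\,|\ba(y+h)-c| .
\end{equation}
These $h$ fill at least a fixed fraction of $B_r(0)$. Take $c=\bar a$, average over them, and apply the Poincar\'e inequality. The bound passes to convex hulls.

(ii) Let $h$ be a unit vector and $s>0$. The quotient $q_s:=(\ba(\cdot+sh)-\ba)/s$ satisfies $\ip{q_s}h+\kappa|q_s|\ge0$, and it is an average of translates of the measure $Nh\,\fm$. We test with nonnegative functions and let $s\downarrow0$, which gives $\ip{Nh}h+\kappa|Nh|\ge0$ $\fm$-a.e. By density this holds $\fm$-a.e.\ for all unit $h$ at once.

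By Alberti's theorem, $N=\xi\otimes\eta$ with unit vectors $\xi,\eta$ at $\fm^s$-a.e.\ point. There $\ip\xi h\ge-\kappa$ for all unit $h$ with $\ip\eta h\ge0$. This excludes $h=-\xi$, so $\ip\xi\eta>0$. Taking $h\perp\eta$ shows that the component of $\xi$ orthogonal to $\eta$ has length at most $\kappa$.
\end{proof}

The next lemma says that, where $N$ is close to $\xi\otimes\eta$, \emph{all} values of $A$ behave like a monotone function of $\ip\eta\cdot$. Given $\eta$, $R>0$ and $\theta\in(0,\frac12]$, define the slab $\Sigma_j(x,y)$ as the set of $z\in B_{jR}(x)$ such that $\ip\eta z$ is at distance at most $\theta R$ from the interval with endpoints $\ip\eta x$ and $\ip\eta y$.

\begin{lemma}\label{profile}
There is $C_0=C_0(d,\kappa)$, and for each $\theta\in(0,\frac12]$ there is $C_\theta=C_\theta(d,\kappa)$, with the following property. Let $(\xi,\eta)$ be transversal, let $R>0$, and put
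$$\fn:=|N-\xi\otimes\eta|\,\fm,\qquad \E(x):=R^{1-d}\big(\theta^2\fm+C_\theta\fn\big)(B_{2KR}(x)).$$
Let $y,y'\in B_{KR}(x)$, $v\in\conv A(y)$ and $v'\in\conv A(y')$.
\begin{enumerate}[(i)]
\item If $\ip\eta{y-y'}\ge\theta R$, then $\ip\eta{v-v'}\ge-\E(x)$.
\item If $y'=x$ and $|y-x|\le R$, then $|v-v'|\le C_0R^{1-d}\fm(\Sigma_3(x,y))+\E(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By translation and scaling we take $x=0$ and $R=1$. By convexity we take $v\in A(y)$ and $v'\in A(y')$. Write $B:=B_{2K}(0)$.

\emph{The one-dimensional situation.} Suppose that $\ba(z)=\chi(\ip\eta z)\,\xi$ on $B$, with $\chi$ nondecreasing. Let $(y,v)$ be any pair with $|y|\le K$ that satisfies \eqref{Q} against $(z,\ba(z))$ for a.e.\ $z\in B$. If $\chi_\pm$ are the one-sided limits of $\chi$ at $\ip\eta y$, then
\begin{equation}\label{model}
\chi_-\ip\xi\eta\le\ip\eta v\le\chi_+\ip\xi\eta,\qquad |v-\chi_-\xi|\le\frac4{1-\kappa}(\chi_+-\chi_-).
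\end{equation}
Indeed, assume that $e:=v-\chi_+\xi$ has $\ip\eta e>0$. Choose admissible points $z=y+h$ with $h\to0$ and $h/|h|\to e/|e|$. Then $\ba(z)\to\chi_+\xi$, and \eqref{Q} gives $-|e|\ge-\kappa|e|$, which is false. The lower bound is symmetric. The last bound follows from \eqref{cone} with $c=\chi_-\xi$ and $h\to0$.

For two such pairs, \eqref{model} shows that $\ip\eta{v-v'}\ge0$ whenever $\ip\eta{y-y'}>0$. If $y'=0$ and $|y|\le1$, it also bounds $|v-v'|$ by $C(\kappa)$ times the $D\chi$-measure of the closed interval $J$ between $0$ and $\ip\eta y$. A hyperplane that meets the closed unit ball cuts a disc of radius at least $1$ from $B_3(0)$. Therefore
$$|v-v'|\le C_0\,|D\ba|(O),\qquad O:=\{z\in B_3(0):\dist(\ip\eta z,J)<\theta/2\},$$
with $C_0$ depending only on $d$ and $\kappa$. This defines $C_0$.

\emph{The general situation.} Suppose that for every $j\in\N$ the choice $C_\theta=j$ fails for some data $A_j,\ba_j,\xi_j,\eta_j,y_j,y'_j,v_j,v'_j$. By Lemma~\ref{osc}(i), $\fm_j(B)>0$. Condition \eqref{Q} is preserved by adding constant vectors and multiplying by positive numbers. We may thus assume that $\fm_j(B)=1$ and that $\ba_j$ has mean zero on $B$. Then $v_j$ and $v'_j$ are bounded, by Lemma~\ref{osc}(i), and the failure of (i) or (ii) forces $\fn_j(B)\to0$.

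Along a subsequence, all the vectors converge, $\ba_j\to\ba$ in $L^1(B)$ and a.e., and $\fm_j$ converges weakly to a measure $\fm_\infty\ge0$ on $B$. Then $D\ba=\xi\otimes\eta\,\fm_\infty$. After subtracting a constant, $\ba$ and the limiting pairs $(y,v)$, $(y',v')$ are in the one-dimensional situation.

If (i) fails infinitely often, then $\ip\eta{y-y'}\ge\theta$ and $\ip\eta{v-v'}\le-\theta^2$, a contradiction. If (ii) fails infinitely often, note that $O$ lies in the $j$-th slab for large $j$. Lower semicontinuity of the variation gives $|v-v'|\ge C_0|D\ba|(O)+\theta^2$, again a contradiction.
\end{proof}

\subsection{Typical trajectories do not branch}

In the following theorem only the first curve of each pair is subject to a density bound. The second curve is arbitrary.

\begin{theorem}\label{branch}
Let $A_t:\R^d\rightrightarrows\R^d$, $t\in[0,T]$, satisfy \eqref{Q} with the same $\kappa<1$. Let $\ba$ be a Borel map with $\ba_t(z)\in A_t(z)$ for all $t,z$ and $\ba\in L^1(0,T;BV_{\rm loc})$. Let $\pi$ be a finite Borel measure on $C([0,T];\R^d)^2$, concentrated on pairs $(X,Y)$ of absolutely continuous curves with
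$$X(0)=Y(0),\qquad \dot X(t)=\ba_t(X(t)),\qquad \dot Y(t)\in\conv A_t(Y(t))\quad\text{for a.e. }t.$$
Assume that for some $\Lambda>0$ and all $t$ the law $\rho_t$ of $X(t)$ satisfies $\rho_t\le\Lambda\Leb^d$. Then $X=Y$ for $\pi$-a.e.\ pair.
\end{theorem}

The idea is that a branching opens a slab which other trajectories can hardly enter, while opening it uses a definite amount of $|D\ba|$. Few pairs can share the same nearly empty slab, so branching would use more variation than is available. Comparing a typical curve with an arbitrary one follows \cite{cc}, and the use of Alberti's theorem follows \cite{amb}. Tracking the mass in a moving slab is inspired by the cylinders of \cite{bb}.

\begin{proof}
We restrict $\pi$ to the pairs with $X\ne Y$ and prove $\pi=0$. Constants $C$ depend only on $d,\kappa,\Lambda$. Let $\fm_t:=|D\ba_t|$ and $\fm:=\mathrm dt\otimes\fm_t$, a Radon measure on $\R\times\R^d$ carried by $[0,T]\times\R^d$. Its singular part is $\fm^s=\mathrm dt\otimes\fm^s_t$. We write $\mathrm dt\otimes D\ba_t=N\fm$.

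For each pair, let $t_0$ be the largest time such that $X=Y$ on $[0,t_0]$. Let $\fb$ be the law of $(t_0,X(t_0))$. It suffices to show that $\fb=0$. If $\max|X-Y|\ge R$, let $\tau_R$ be the first time at which $|X-Y|=R$, and put $I_R:=[t_0,\tau_R]$. Then $\tau_R\downarrow t_0$ as $R\downarrow0$.

Fix a bounded open set $U\subset\R\times\R^d$. Let $E_R$ be the set of pairs for which $\tau_R$ is defined and $\{t\}\times B_{2KR}(X(t))\subseteq U$ for all $t\in I_R$. A pair with $(t_0,X(t_0))\in U$ belongs to $E_R$ for all small $R$, so
\begin{equation}\label{fatou}
\fb(U)\le\liminf_{R\downarrow0}\pi(E_R).
\end{equation}
For any measure $\nu=\mathrm dt\otimes\nu_t\ge0$, the density bound and Fubini's theorem give
\begin{equation}\label{avg}
\int_{E_R}\int_{I_R}R^{-d}\nu_t\big(B_{2KR}(X(t))\big)\md t\md\pi\le C\nu(U).
\end{equation}

\textbf{Step 1: branching is carried by the singular part.} For $j\in\N$ let $\nu_t^j:=(\fm_t-j\Leb^d)^+$. Since $R\le\int_{I_R}|\dot Y-\dot X|\md t$, Lemma~\ref{osc}(i) yields
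$$1\le C\int_{I_R}R^{-d}\nu^j_t\big(B_{2KR}(X(t))\big)\md t+Cj(\tau_R-t_0).$$
Fatou's lemma and \eqref{avg} give $\fb(U)\le C\nu^j(U)$. Letting $j\to\infty$ and using outer regularity, we obtain
\begin{equation}\label{sing}
\fb\le C\fm^s .
\end{equation}

\textbf{Step 2: good pairs.} Fix $\theta\in(0,\frac12]$ and a transversal pair $(\xi,\eta)$. Let $\fn_t$ and $\E_t$ be given by Lemma~\ref{profile} for $\ba_t$, and put $\fn:=\mathrm dt\otimes\fn_t$. Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Transversality implies
\begin{equation}\label{norm}
|h|\le\frac2{\kappa_0}\big(|\Pi h|+|\ip\eta h|\big)\qquad\forall h\in\R^d .
\end{equation}
Define
$$\mathcal G_t(x):=R^{-d}\int_{B_{KR}(x)}\big|\Pi(\ba_t(z)-\ba_t(x))\big|\md z .$$
We have $|D(\Pi\ba_t)|\le\fn_t$. By the translation estimate, the integral of $\mathcal G_t$ over $\{x:B_{2KR}(x)\subseteq U_t\}$ is at most $CR\,\fn_t(U_t)$, where $U_t$ is the section of $U$ at time $t$. Call a pair in $E_R$ \emph{good} if
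$$\int_{I_R}(\E_t+\mathcal G_t)(X(t))\md t\le\theta R,$$
and let $E_R'$ be the set of good pairs. By \eqref{avg} and Markov's inequality,
\begin{equation}\label{bad}
\pi(E_R\setminus E_R')\le C\theta\,\fm(U)+C'_\theta\,\fn(U),
\end{equation}
where $C_\theta'$ does not depend on $R$, $U$, $\xi$ or $\eta$.

\textbf{Step 3: the slab of a good pair is nearly empty.} Fix a good pair $(X,Y)$ and $t\in I_R$. We claim that
\begin{equation}\label{empty}
\rho_t\big(\Sigma_6(X(t),Y(t))\big)\le C\theta R^d .
\end{equation}
Let $Z$ be the first curve of another pair, distributed according to $\pi$, and put
$$\Delta(Z):=\int_{I_R}\mathbf 1_{\{|Z(s)-X(s)|<KR\}}\,\big|\Pi(\dot Z(s)-\dot X(s))\big|\md s .$$
The density bound gives $\int\Delta\md\pi\le\Lambda R^d\int_{I_R}\mathcal G_s(X(s))\md s\le\Lambda\theta R^{d+1}$. Hence $\pi\{\Delta>R\}\le\Lambda\theta R^d$.

Now suppose that $\Delta(Z)\le R$ and $Z(t)\in\Sigma_6(X(t),Y(t))$. We follow $Z$ backwards in time. Let $s_0\in[t_0,t]$ be minimal such that $|Z-X|<KR$ on $(s_0,t]$. The absolutely continuous function
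$$\varphi:=\ip\eta Z-\max\{\ip\eta X,\ip\eta Y\}$$
satisfies $\varphi(t)\le\theta R$. By Lemma~\ref{profile}(i), $\dot\varphi(s)\ge-\E_s(X(s))$ for a.e.\ $s\in(s_0,t)$ with $\varphi(s)\ge\theta R$. Therefore $\varphi\le2\theta R$ on $[s_0,t]$. The same argument applies to $\min\{\ip\eta X,\ip\eta Y\}-\ip\eta Z$.

On $[s_0,t]$ we thus have $|\ip\eta{Z-X}|\le2R$, and also $|\Pi(Z-X)|\le6R+\Delta(Z)\le7R$. By \eqref{norm}, $|Z-X|\le18R/\kappa_0<KR$ there, which forces $s_0=t_0$. Since $X(t_0)=Y(t_0)$, we conclude that
$$Z(t_0)\in\{z\in B_{KR}(X(t_0)):|\ip\eta{z-X(t_0)}|\le2\theta R\}.$$
This set has $\rho_{t_0}$-measure at most $C\theta R^d$, and \eqref{empty} follows.

\textbf{Step 4: double counting.} For a good pair, Lemma~\ref{profile}(ii) gives
$$R\le C_0R^{1-d}\int_{I_R}\fm_t\big(\Sigma_3(X(t),Y(t))\big)\md t+\theta R .$$
Let $F_{t,z}$ be the set of good pairs with $t\in I_R$ and $z\in\Sigma_3(X(t),Y(t))$. Integration over $E_R'$ yields
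\begin{equation}\label{count}
\pi(E_R')\le2C_0R^{-d}\int_U\pi(F_{t,z})\md\fm(t,z).
\end{equation}
Fix $(t,z)$ and consider the pairs in $F_{t,z}$ with $\ip\eta{X(t)}\le\ip\eta z$. If there are any, choose one, $(X^*,Y^*)$, for which $\ip\eta{X^*(t)}$ is within $\theta R$ of the infimum. Each of these pairs satisfies $|X(t)-X^*(t)|<6R$ and
$$\ip\eta{X^*(t)}-\theta R\le\ip\eta{X(t)}\le\ip\eta z .$$
Hence $X(t)\in\Sigma_6(X^*(t),Y^*(t))$, and by \eqref{empty} these pairs have measure at most $C\theta R^d$. The pairs with $\ip\eta{X(t)}\ge\ip\eta z$ are treated symmetrically. Thus \eqref{count} gives $\pi(E'_R)\le C\theta\,\fm(U)$.

\textbf{Step 5: conclusion.} Together with \eqref{fatou} and \eqref{bad}, this shows that $\fb(U)\le C\theta\,\fm(U)+C'_\theta\,\fn(U)$. By outer regularity the inequality extends to Borel sets, so
$$\frac{\mathrm d\fb}{\mathrm d\fm}\le C\theta+C'_\theta\,|N-\xi\otimes\eta|\qquad\fm\text{-a.e.}$$
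Let $(\xi,\eta)$ run through a countable dense set of transversal pairs. By Lemma~\ref{osc}(ii), the density is at most $C\theta$ at $\fm^s$-a.e.\ point. We let $\theta\downarrow0$ along a sequence, and \eqref{sing} gives $\fb=0$.
\end{proof}

\section{Existence and uniqueness for almost every starting point}\label{sec4}

\subsection{An abstract proximal system}

\begin{theorem}\label{abstract}
Let $F$ be proper, lower semicontinuous and bounded below on $\R^d$. Let $S:\R^d\to\R^d$ and $G:\R^d\times\R^d\to\R^d$ be Lipschitz. Assume that $S-\mathrm{Id}$ is $l_1$-Lipschitz, that $G(z,\cdot)-\mathrm{Id}$ is $l_2$-Lipschitz for every $z$, and that $l_1^2+l_2^2<1$. Put $\T(z):=G(z,\prox_F(S(z)))$. Then the following statements hold for a.e.\ $z_0\in\R^d$.
\begin{enumerate}
\item System \eqref{dyn} has a global solution $z(\cdot\,;z_0)$, and every solution starting at $z_0$ is a restriction of it.
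\item Let $h_j\downarrow0$ and $z_j^0\to z_0$, and generate $(z_j^i)_i$ by \eqref{euler} with $h=h_j$ and arbitrary choices in $\T$. The piecewise affine curves with values $z_j^i$ at the times $ih_j$ converge to $z(\cdot\,;z_0)$ in $W^{1,1}(0,T)$ for every $T>0$. So does any sequence of global solutions whose starting points tend to $z_0$.
\item The velocity $\dot z(\cdot\,;z_0)$ belongs to $BV(0,T)$ for every $T>0$.
\end{enumerate}
Moreover, there is $C>0$ such that $\Leb^d\{z_0:z(t;z_0)\in E\}\le e^{Ct}\Leb^d(E)$ for all $t\ge0$ and all Borel sets $E$.
\end{theorem}

\begin{proof}
Let $\phi:=\phi_F$ and $\overline\T(z):=G(z,\partial\phi(S(z)))\supseteq\T(z)$. This map has closed graph and linear growth. Since $S$ is a bi-Lipschitz homeomorphism, $\overline\T(z)=\T(z)$ is a singleton outside a null set $\mathcal N$. We call the solutions of $\dot z+z\in\conv\overline\T(z)$ \emph{relaxed}.

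\textbf{Step 1: the angle condition.} Put $\alpha:=\arcsin l_1+\arcsin l_2$. This angle is acute because $l_1^2+l_2^2<1$, so $\kappa:=\sin\alpha<1$. Let $p\in\partial\phi(S(z))$, $p'\in\partial\phi(S(z'))$, $h:=z-z'$ and $e:=G(z,p)-G(z,p')$. When the vectors are nonzero, the angle between $h$ and $S(z)-S(z')$ is at most $\arcsin l_1$. By monotonicity, $S(z)-S(z')$ and $p-p'$ form at most a right angle. The angle between $p-p'$ and $e$ is at most $\arcsin l_2$. Hence $\ip eh\ge-\kappa|e||h|$.

Let $l$ be a Lipschitz constant of $G$, let $M>0$, and put $v:=G(z,p)-G(z',p')+Mh$. Then $|v-e-Mh|\le l|h|$, and so
$$\ip vh\ge-\kappa|v||h|+\big((1-\kappa)M-(1+\kappa)l\big)|h|^2 .$$
Thus $A:=\overline\T+M\,\mathrm{Id}$ satisfies \eqref{Q} for large $M$.

\textbf{Step 2: a family of solutions with bounded density.} Mollify $\phi$, $S$ and $G$, and set
$$b_\ve(z):=G_\ve\big(z,\nabla\phi_\ve(S_\ve(z))\big)-z,\qquad 0<\ve\le1 .$$
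These smooth fields have uniformly linear growth. If $z_\ve\to z$ as $\ve\downarrow0$, all cluster points of $b_\ve(z_\ve)$ lie in $\overline\T(z)-z$. Write $\nabla^2\phi_\ve=\sum_i\sigma_i\,e_i\otimes e_i$ with $\sigma_i\ge0$ and orthonormal $e_i$. Then
$$\operatorname{tr}\big(D_pG_\ve\,\nabla^2\phi_\ve\,DS_\ve\big)=\sum_i\sigma_i\ip{DS_\ve^{\top}e_i}{D_pG_\ve\,e_i}\ge0,$$
because the two vectors in each product form an angle at most $\alpha$. Hence $\operatorname{div}b_\ve\ge-C$. Moreover $|Db_\ve|\le C(1+(\Delta\phi_\ve)\circ S_\ve)$. A change of variables and the divergence theorem show that this is bounded in $L^1_{\rm loc}$, uniformly in $\ve$. Consequently every Borel selection of $\overline\T$, and hence of $A$, belongs to $BV_{\rm loc}$.

Fix a closed ball $B$ and $T>0$. The flow $X_\ve$ of $b_\ve$ has Jacobian at least $e^{-Ct}$. Let $\pi_\ve$ be the image of $\Leb^d|_B$ under $z_0\mapsto X_\ve(\cdot,z_0)$. These curves are equibounded and equi-Lipschitz on $[0,T]$, so a subsequence of $\pi_\ve$ converges weakly to a measure $\pi$. By Remark~\ref{facts}~ii), $\pi$ is concentrated on the compact set $\mathcal Z$ of relaxed solutions starting in $B$. Its time marginals satisfy
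\begin{equation}\label{dens}
\rho_0=\Leb^d|_B,\qquad\rho_t\le e^{Ct}\Leb^d .
\end{equation}
By Fubini's theorem, $\pi$-a.e.\ curve lies outside $\mathcal N$ for a.e.\ $t$, and therefore solves \eqref{dyn}.

\textbf{Step 3: uniqueness.} For $j\in\N$, the set of $(X,Y)\in\mathcal Z^2$ with $X(0)=Y(0)$ and $\max|X-Y|\ge1/j$ is compact. On its projection $\mathcal Z_j$ to the first factor there is therefore a Borel selection $X\mapsto Y(X)$. Multiplication by $e^{(M+1)t}$ turns relaxed solutions into solutions of $\dot z\in\conv A_t(z)$, where
$$A_t(z):=e^{(M+1)t}A\big(e^{-(M+1)t}z\big).$$
By Steps~1 and~2, Theorem~\ref{branch} applies to the rescaled pairs $(X,Y(X))$, with $X$ distributed according to $\pi|_{\mathcal Z_j}$. Hence $\pi(\mathcal Z_j)=0$ for all $j$.

Thus a.e.\ $z_0\in B$ has exactly one relaxed solution on $[0,T]$, and this solution lies outside $\mathcal N$ for a.e.\ $t$. Every solution of \eqref{dyn} extends to a global relaxed solution. Exhausting $\R^d$ and $[0,+\infty)$, we obtain statement~1. The final estimate of the theorem follows from \eqref{dens}.

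\textbf{Step 4: stability and regularity.} By Gronwall's lemma, the curves in statement~2 are equibounded and equi-Lipschitz on $[0,T]$. Their cluster points are relaxed solutions starting at $z_0$, so they converge uniformly to $z(\cdot\,;z_0)$. For a.e.\ $t$ the set $\overline\T(z(t;z_0))$ is a singleton, and closedness of the graph gives convergence of the velocities at $t$. Dominated convergence proves statement~2.

In the same way $X_\ve(\cdot,z_0)\to z(\cdot\,;z_0)$ in $W^{1,1}(0,T)$. If a ball $B'$ contains all the curves $X_\ve(\cdot,z_0)$ with $z_0\in B$, the Jacobian bound gives
$$\int_B\int_0^T|\ddot X_\ve(t,z_0)|\md t\md z_0\le Te^{CT}\sup_{B'}|b_\ve|\int_{B'}|Db_\ve| .$$
The right-hand side is bounded in $\ve$. Statement~3 follows from Fatou's lemma and lower semicontinuity of the variation.
\end{proof}

\subsection{The block system}

We come to the main result.

\begin{theorem}\label{main}
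Let Assumption~\ref{A1} hold, let $\lambda,\mu\in[0,1]$, and let $k$ be the number of these two parameters that equal $1$. Suppose that at most $k$ of the functions $f,g$ are nonconvex. Suppose also that $\min\{\gamma_1,\gamma_2\}\ge2$, or that $k=2$ and $\min\{\gamma_1,\gamma_2\}>1$. Then all conclusions of Theorem~\ref{abstract} hold for the system \eqref{dyn}--\eqref{T}. In particular, a.e.\ starting point in $\R^n\times\R^m$ has exactly one global solution.
\end{theorem}

\begin{proof}
We bring $\T$ into the form required by Theorem~\ref{abstract}.

\textbf{Case I: $k=2$.} Take $F(x,y):=f(x)/c_1+g(y)/c_2$, $G(z,\cdot):=\mathrm{Id}$ and
$$S(z):=z-\big(\nabla_xH(z)/c_1,\ \nabla_yH(z)/c_2\big).$$
Then $l_1=1/\min\{\gamma_1,\gamma_2\}<1$ and $l_2=0$.

\textbf{Case II: $k=1$.} Exchanging the blocks if necessary, we assume $\mu=1$. If $g$ is convex, then
$$Q(z,p):=\prox_{g/c_2}\big(y-\nabla_yH((1-\lambda)p+\lambda x,y)/c_2\big)$$
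is Lipschitz, with constant at most $1/\gamma_2$ in $p$. Take
$$F(x,y):=f(x)/c_1+\iota_{\{0\}}(y),\quad S(z):=\big(x-\nabla_xH(z)/c_1,\ y\big),\quad G(z,(p,q)):=(p,\ q+Q(z,p)).$$
Then $l_1,l_2\le\frac12$.

If $f$ is convex, then $P(z):=\prox_{f/c_1}(x-\nabla_xH(z)/c_1)$ is $\frac32$-Lipschitz. Take $F(x,y):=\iota_{\{0\}}(x)+g(y)/c_2$, $G(z,(p,q)):=(p+P(z),q)$ and
$$S(z):=\big(x,\ y-\nabla_yH((1-\lambda)P(z)+\lambda x,y)/c_2\big).$$
Then $l_1\le\frac12\sqrt{9/4+1}<1$ and $l_2=0$.

\textbf{Case III: $k=0$.} Both functions are convex. The right-hand side of \eqref{T} is Lipschitz in $z$ and a $\frac12$-contraction in $(p,q)$. Hence $\T$ is single-valued and Lipschitz. Take $F:=\iota_{\{0\}}$, $S:=\mathrm{Id}$ and $G(z,\cdot):=\mathrm{Id}+\T(z)$.
\end{proof}

\begin{remark}\label{C2}
Suppose in Case~I that $H$ is $C^2$. Then the energy argument of \cite{bcc} gives a global solution for \emph{every} $z_0$. Take solutions $z_j$ with $z_j(0)\to z_0$. Along a subsequence they converge locally uniformly to a relaxed solution $z$, and $\dot z_j\rightharpoonup\dot z$ in $L^2_{\rm loc}$. The chain rule for convex functions gives
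$$\phi_F(S(z(T)))-\phi_F(S(z(0)))=\int_0^T\ip{\dot z+z}{DS(z)\dot z}\md t,$$
and likewise for $z_j$. As $DS$ is continuous, $\int_0^T\ip{\dot z_j}{DS(z)\dot z_j}\md t\to\int_0^T\ip{\dot z}{DS(z)\dot z}\md t$. This quadratic form is coercive, so the velocities converge strongly. The graph of $\T$ is closed, so $z$ solves \eqref{dyn}.
\end{remark}

\section{A starting point without trajectory}\label{sec5}

Uniqueness can fail at exceptional points for simple reasons: take $f=\iota_{\{-1,1\}}$, $H=0$ and $x_0=0$. We now show that under Assumption~\ref{A1} existence can fail as well.

\begin{theorem}\label{nosol}
Let $\lambda=\mu=1$ and $\gamma_1,\gamma_2>0$. There are $f,g,H$ satisfying Assumption~\ref{A1}, with $n=1$, $m=3$, $f$ convex and $g$ finite at exactly eight points, such that \eqref{dyn} with $z_0=0$ has no solution on any interval $[0,T]$, $T>0$.
\end{theorem}

\subsection{A system of three relays}

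Let $\Theta(u):=\{0\}$ for $u<0$, $\Theta(0):=\{0,1\}$ and $\Theta(u):=\{1\}$ for $u>0$. We consider
\begin{equation}\label{relay}
\dot w_i(s)\in\Theta\big(w_i(s)-\theta_i(s,w(s))\big)\quad(i=1,2,3),\qquad w(0)=0,\qquad s\in[0,1].
\end{equation}
\emph{Relaxed} solutions are defined with $\conv\Theta$ in place of $\Theta$. They satisfy $0\le w_i(s)\le s$. We call the thresholds \emph{$\ve$-admissible} if the following conditions hold:
\begin{itemize}
\item each $\theta_i$ is Lipschitz on $[0,1]\times\R^3$, $\ve$-Lipschitz in $w$, independent of $w_i$, and satisfies $|\theta_i|\le2s$;
\item for each $s$ there is an \emph{active} index $i(s)$ such that $\theta_j(s,\cdot)\equiv2s$ for $j\ne i(s)$.
\end{itemize}

\begin{lemma}\label{relaylemma}
For every $\ve\in(0,1]$ there are $\ve$-admissible thresholds for which \eqref{relay} has no solution on any interval $[0,T]$, $T>0$.
\end{lemma}

\begin{proof}
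We construct the thresholds together with a relaxed solution $\bar w$, the \emph{reference}, which has the forbidden speed $\frac18$ on intervals accumulating at $0$. A solution must deviate from $\bar w$ on each of them. We shall arrange that early deviations stay so small that no relaxed solution can deviate at arbitrarily early times. We call $\omega:=w-\bar w$ the \emph{gap}.

All motion takes place in disjoint \emph{windows} $[\tau,10\tau]$. Outside them every threshold equals $2s$. In a window one index $i$ is active, and
\begin{equation}\label{thr}
\theta_i(s,w):=\min\{2s,\ \bar w_i(\tau)+\vartheta(s,\omega')\}.
\end{equation}
Here $\omega'$ consists of the other two gap coordinates, which are constant in the window. Each $\vartheta$ below is $4$-Lipschitz in $s$, $\ve$-Lipschitz in $\omega'$, at least $-\tau$, and at least $2s$ at both ends of the window. The thresholds are therefore $\ve$-admissible. Since $w_i<2s$, the cut-off at $2s$ does not affect \eqref{relay}, and we omit it when discussing the dynamics. The evolution of the gap in a window then depends only on $\vartheta$.

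\textbf{Step 1: doubling windows.} Let $h$ be $\ve$-Lipschitz with $h(0)=0$, and let $[h]$ be its truncation to $[-\tau/4,\tau/4]$. Put
$$\vartheta(s,\omega'):=3|s-2\tau|-\tau/4+[h](\omega').$$
If $|\omega(\tau)|\le\tau/10$, then $e:=\omega_i(\tau)-h(\omega')+\tau/4$ lies in $(0,\tau/2)$. The difference between $w_i$ and its threshold strictly increases before $2\tau$ and strictly decreases afterwards. So the relaxed solution is unique: $\dot w_i=1$ on $(2\tau-e/3,\,2\tau+2e/3)$ and $\dot w_i=0$ elsewhere. We let $\bar w$ follow the solution with $e=\tau/4$. The window thus changes the gap by
\begin{equation}\label{gate}
\omega_i\longmapsto2\omega_i-h(\omega').
\end{equation}
This map of $\R^3$ is injective, fixes $0$, and multiplies norms by at most $3$.

\textbf{Step 2: sliding windows.} For $l\ge1$ let $D_l$ be the set of odd multiples of $2^{-l}$ in $(0,1)$. For $r\in[0,\frac12]$ and $\zeta\in\R$ put
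$$\beta_l(r):=\tfrac18\max\{2^{-l}-2r,\ r-2^{1-l}\},\qquad V_r(\zeta):=3\inf_{l\ge1}\{\dist(\zeta,D_l)+\beta_l(r)\}.$$
Then $\beta_l\ge-2^{-l}/8$, $V_0=3\dist(\cdot,[0,1])$ and $V_r\ge V_0-\frac3{16}$.

Let $r>0$. We have $\beta_l(r)\le0$ for at most three consecutive $l$, and the other $\beta_l(r)$ are bounded below by a positive number. For the former $l$, the closed intervals of radius $-\beta_l(r)$ around the points of $D_l$ are pairwise disjoint. Hence $V_r$ has finitely many zeros, and $|V_r(\zeta)|=3|\zeta-\zeta_0|$ near each zero $\zeta_0$. Put
$$\psi_r(\zeta):=\Leb^1\big(\{V_r<0\}\cap(-\infty,\zeta]\big).$$
If $2^{-l-1}\le r\le2^{-l}$, then in each dyadic subinterval of $[0,1]$ of length $2^{1-l}$ the set $\{V_r<0\}$ consists of one interval of length $\frac14(2r-2^{-l})$ and two of length $\frac14(2^{-l}-r)$. Their total length is $2^{1-l}/8$, independently of $r$. It follows that $\psi_r=\frac18$ on $[1,+\infty)$, that $\psi_r$ is $1$-Lipschitz in $r$, and that $\psi_r$ tends to $\psi_0(\zeta):=\frac18\min\{\zeta^+,1\}$ as $r\downarrow0$.

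Thus $\psi_r+V_r$ is $2$-Lipschitz in $r\in[0,\frac12]$. We take $i=1$ and
$$\vartheta(s,\omega'):=\tau(\psi_r+V_r)(\zeta),\qquad\zeta:=\frac{s-2\tau}\tau,\qquad r:=\min\Big\{\frac12,\frac{\ve|\omega_3|}{2\tau}\Big\}.$$
The function $W(\zeta):=(w_1(s)-\bar w_1(\tau))/\tau$ obeys $W'\in\conv\Theta(W-\psi_r-V_r)$. The reference follows $W=\psi_0$, which is a relaxed solution for $r=0$. The window has two properties.
\begin{enumerate}[(a)]
\item \emph{A gap with $\omega_1=0$ and $\omega_3\ne0$ leaves the window unchanged.} Here $r>0$. Suppose that $W=\psi_r$ up to $\zeta_0$. For $\zeta$ slightly larger we have $|W-\psi_r|\le\zeta-\zeta_0<|V_r|$, so $W'=\mathbf 1_{\{V_r<0\}}=\psi_r'$. Hence $W=\psi_r$ throughout, and $W$ ends at $\frac18$, as $\psi_0$ does.
\item \emph{A zero gap leaves on the first coordinate axis, with $|\omega|\le9\tau$. For a solution that is not merely relaxed, it leaves nonzero.} The first assertion is clear. If $W'\in\{0,1\}$ a.e., then $W-\psi_0$ cannot vanish on all of $[0,1]$. Once it is nonzero, the inclusion shows that its absolute value does not decrease.
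\end{enumerate}

\textbf{Step 3: a stage.} Choose $l\in\N$ with $a:=2^{l-1}\ve\ge3/\ve$, and define the cone
$$\mathcal W:=\{\omega:\ \omega_1=0,\ |\omega_2|\le2^{-l}|\omega_3|\}.$$
The following maps of the form \eqref{gate}, applied in order, send both $\mathcal W$ and the first axis into $\mathcal W$.
\begin{itemize}
\item Apply $\omega_2\mapsto2\omega_2+\ve\omega_1$ and then double $\omega_2$ another $l-1$ times. The cone goes into $\{\omega_1=0,\ |\omega_2|\le|\omega_3|\}$, and the axis goes to $\R(1,a,0)$.
\item Apply $\omega_1\mapsto2\omega_1-\frac2a\sgn(\omega_2)(|\omega_2|-|\omega_3|)^+$. This fixes the image of the cone and sends $\R(1,a,0)$ to the second axis.
\item Apply $\omega_3\mapsto2\omega_3+\ve\omega_2$. Now $\omega_1=0$ and $|\omega_3|\ge\ve|\omega_2|$ on both images. Finally double $\omega_3$ a number $l'$ of times, where $2^{l'}\ve\ge2^l$.
\end{itemize}
Let $J$ be the total number of these maps. A \emph{stage of scale $\ell$} consists of a sliding window with $\tau=\ell$, followed by the $J$ doubling windows with $\tau=100\ell,\dots,100^J\ell$. It lies in $[\ell,\Gamma\ell]$, where $\Gamma:=10\cdot100^J$. A gap of norm at most $9\ell$ after the sliding window meets the smallness condition of Step~1 in all the later windows of the stage. With $M:=9\cdot3^J$ we obtain:
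\begin{enumerate}[(S1)]
\item A gap $\omega\in\mathcal W$ with $0<|\omega|\le\ell$ leaves the stage in $\mathcal W\setminus\{0\}$, with norm at most $M|\omega|$.
\item A zero gap leaves the stage in $\mathcal W$, with norm at most $M\ell$. For a solution that is not merely relaxed, it leaves nonzero.
\end{enumerate}

\textbf{Step 4: choice of the scales.} We use stages of scales $\ell_1:=1/\Gamma>\ell_2>\cdots$. Suppose that $\ell_1,\dots,\ell_j$ are chosen. On $[\ell_j,1]$ the gap obeys a bounded, convex-valued inclusion that does not depend on the remaining scales. Let $\mathcal S_j$ be the set of its solutions with $\omega(\ell_j)=0$. By the Arzel\`a--Ascoli theorem and Remark~\ref{facts}~ii), there is $\delta_j>0$ such that every solution with $|\omega(\ell_j)|\le\delta_j$ is within $1/j$ of $\mathcal S_j$ in the uniform norm. Choose $\ell_{j+1}>0$ with
$$2\Gamma\ell_{j+1}\le\min\{\delta_j,\ell_j\},\qquad M^{j+1}\ell_{j+1}\le\ell_j .$$
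This fixes all the windows. It also fixes $\bar w$, as the integral of its prescribed velocity, and hence the thresholds \eqref{thr}.

Let $w$ be a relaxed solution of \eqref{relay} on $[0,1]$. We claim that
\begin{equation}\label{rigid}
\omega(\ell_j)=0\quad\text{for all large }j.
\end{equation}
The gap is constant on $[\Gamma\ell_{j+1},\ell_j]$, so $|\omega(\ell_j)|\le\sqrt3\,\Gamma\ell_{j+1}\le\delta_j$. Hence there are $\omega^j\in\mathcal S_j$ within $1/j$ of $\omega$. We may assume that $\omega(\ell_i)\ne0$ for some $i$. Then $|\omega^j(\ell_i)|\ge\frac12|\omega(\ell_i)|$ for large $j$.

Let $\nu_j\le j$ be the largest index with $\omega^j(\ell_{\nu_j-1})\ne0$. Then $\nu_j>i$, and $\omega^j(\ell_\nu)=0$ for $\nu_j\le\nu\le j$. Applying (S2) once and (S1) repeatedly, we find
$$\tfrac12|\omega(\ell_i)|\le|\omega^j(\ell_i)|\le M^{\nu_j-i}\ell_{\nu_j}\le\ell_{\nu_j-1};$$
the same bound verifies the size condition of (S1) at each intermediate stage. Since $\ell_\nu\to0$, the indices $\nu_j$ are bounded. Letting $j\to\infty$ proves \eqref{rigid}.

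A solution of \eqref{relay} on $[0,T]$ extends to a relaxed solution on $[0,1]$. By \eqref{rigid}, it enters and leaves some stage inside $[0,T]$ with zero gap. This contradicts (S2).
\end{proof}

\subsection{Construction of the coupling function}

\begin{proof}[Proof of Theorem~\ref{nosol}]
Put $L:=1/\gamma_2$, so that $c_2=1$. Take the thresholds of Lemma~\ref{relaylemma} for a small $\ve$. For a large $R$ let
$$f:=\iota_{\{R\}},\qquad g(y):=\iota_{\{1,2\}^3}(y)-\tfrac12|y|^2 .$$
Then $q\in\prox_g(u)$ exactly when $q_i\in2-\Theta(-u_i)$ for all $i$. A solution of \eqref{dyn} starting at $0$ has $x(t)=R(1-e^{-t})$. Introduce
$$s:=e^t-1=\frac x{R-x},\qquad w_i:=2s-(1+s)y_i .$$
In these variables,
\begin{equation}\label{u}
\frac{\mathrm dw_i}{\mathrm ds}\in\Theta(-u_i),\qquad u_i:=y_i-\partial_{y_i}H(x,y).
\end{equation}
In particular $0\le w_i\le s$, and $s/(1+s)\le y_i\le1$ for $s\le1$. It suffices to find $H$ such that $-u_i$ and $w_i-\theta_i(s,w)$ have the same sign in this region for $0<s\le1$.

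Regard $s$ and $w$ as functions of $(x,y)$, and put $\sigma_i(x,y):=(2s-\theta_i(s,w))/(1+s)$. Then
$$w_i-\theta_i=(1+s)(\sigma_i-y_i).$$
The function $\sigma_i$ is independent of $y_i$ and $\ve$-Lipschitz in $y$. On the set where $x\in[0,R/2]$ and $y_j\in[0,1]$ for $j\ne i$, it is $O(1/R)$-Lipschitz in $x$. We fix $R$ so that this constant is at most $\ve$.

Let $D$ be the set of points $(x,y)$ with $x\in[0,R/2]$ such that, for $i=i(s)$, we have $y_i=\sigma_i(x,y)$ and $y_j\in[0,1]$ for $j\ne i$. At such a point we prescribe the value and the gradient of the function $\frac12y_i^2$. Let $a,b\in D$, and write $a_i,b_i$ for their $y$-coordinates. If both have active index $i$, then $|a_i-b_i|\le2\ve|a-b|$ and the Taylor remainder is $\frac12(a_i-b_i)^2$. If their active indices are $i\ne j$, then $\sigma_i$ vanishes identically at the $x$-coordinate of $b$, and $\sigma_j$ at that of $a$. Hence $|a_i|,|b_j|\le\ve|a-b|$. In both cases Remark~\ref{facts}~iv) applies with $\delta=2\ve$.

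The resulting function vanishes at the origin together with its gradient. Multiplying it by a dilate of a fixed cutoff, equal to $1$ on a sufficiently large ball, we obtain a compactly supported $H$ whose gradient is $C\ve$-Lipschitz, with $C$ absolute. We choose $\ve$ so that $C\ve\le\min\{L,\frac14\}$. Then Assumption~\ref{A1} holds.

For the active index $i$, the function $y_i\mapsto u_i$ is strictly increasing and vanishes at $\sigma_i$. So $-u_i$ has the sign of $w_i-\theta_i$. For $j\ne i$, the derivative $\partial_{y_j}H$ vanishes where $y_i=\sigma_i$, and $|y_i-\sigma_i|\le3s/(1+s)$. Therefore $u_j\ge(1-\frac34)s/(1+s)>0$, while $w_j-\theta_j=w_j-2s<0$. Thus \eqref{u} coincides with \eqref{relay}, which has no solution.
\end{proof}

\section{Sharpness of the hypotheses}\label{sec6}

In both examples $n=m=1$, $H$ is smooth and $f=\iota_{\{-1,1\}}$. Then $p\in\prox_{f/c_1}(u)$ means that $p=\pm1$ and $pu\ge0$.

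\begin{example}\label{ex1}
\emph{One nonconvex function too many.} Let $k<2$ and $\gamma_1,\gamma_2>0$. By symmetry we assume $\lambda<1$. Fix $a\in(0,\gamma_2)$ and put $H(x,y):=h_1(x)h_2(y)$ with $h_1,h_2\in C_c^\infty(\R)$, where
$$h_1(x)=x\ \text{ near }0,\qquad h_1=\mp a\ \text{ near }\pm(1-\lambda),\qquad h_2(y)=y\ \text{ on }[-2,2].$$
Every Lipschitz constant $L$ of $\nabla H$ is at least $1$, so $a/c_2<1$. For $(x,y)$ near the origin and $p=\pm1$, we have $\nabla_yH((1-\lambda)p+\lambda x,y)=-ap$. Put $u:=x-y/c_1$.

If $\mu<1$, so that $k=0$, take $g=0$. Then \eqref{T} gives $q=y+ap/c_2$ and $pu\ge(1-\mu)a/(c_1c_2)$. Hence $\T$ is empty near the origin, and no solution starts there.

If $\mu=1$, so that $k=1$, take $g=\iota_{\{-2c_1,2c_1\}}$. Near the origin \eqref{T} gives $pu\ge0$ and $q=2c_1p$. Along a solution we thus have $\dot u=-p-u$. Since $\dot u=0$ a.e.\ on $\{u=0\}$, this set of times is null, and $\frac{\mathrm d}{\mathrm dt}|u|\le-1$ a.e. The velocities are locally bounded. A global solution starting close enough to the origin would therefore stay in this neighborhood for longer than $|u(0)|$, which is impossible.

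In both cases exactly $k+1$ of the functions $f,g$ are nonconvex, and an open set of starting points has no global solution.
\end{example}

\begin{example}\label{ex2}
\emph{The stepsize bound for $k=2$.} Let $\lambda=\mu=1$, $g=0$ and $H=\frac L2x^2$. The first equation is $\dot x+x=p$, with $p=\pm1$ and $(1-1/\gamma_1)px\ge0$. If $\gamma_1=1$, both values of $p$ are always allowed, so uniqueness fails at every starting point. If $\gamma_1<1$, then $\frac{\mathrm d}{\mathrm dt}|x|\le-1$ a.e., as in Example~\ref{ex1}, and no starting point has a global solution.
\end{example}

We do not claim that the constant $2$ in Theorem~\ref{main} is optimal for $k<2$.

\begin{thebibliography}{99}
\bibitem{aa} B. Abbas, H. Attouch, \emph{Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator}, Optimization 64, 2223--2252 (2015)
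\bibitem{alb} G. Alberti, \emph{Rank one property for derivatives of functions with bounded variation}, Proceedings of the Royal Society of Edinburgh A 123, 239--274 (1993)
\bibitem{amb} L. Ambrosio, \emph{Transport equation and Cauchy problem for $BV$ vector fields}, Inventiones Mathematicae 158, 227--260 (2004)
\bibitem{abrv} L. Ambrosio, S. Bianchini, F. Renzi, F. Vitillaro, \emph{Non-branching properties of Regular Lagrangian Flows and well posedness of the continuity equation in the class of nonnegative solutions}, arXiv:2610.17129 (2026)
\bibitem{afp} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press (2000)
\bibitem{anc} F. Ancona, G. Colombo, \emph{Existence of solutions for a class of non convex differential inclusions}, Rendiconti del Seminario Matematico della Universit\`a di Padova 83, 71--76 (1990)
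\bibitem{abs} H. Attouch, J. Bolte, B.F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods}, Mathematical Programming 137, 91--129 (2013)
\bibitem{ac} J.-P. Aubin, A. Cellina, \emph{Differential Inclusions}, Springer (1984)
\bibitem{bb} S. Bianchini, P. Bonicatto, \emph{A uniqueness result for the decomposition of vector fields in $\R^d$}, Inventiones Mathematicae 220, 255--393 (2020)
\bibitem{bst} J. Bolte, S. Sabach, M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Mathematical Programming 146, 459--494 (2014)
\bibitem{bc} R.I. Bo\c{t}, E.R. Csetnek, \emph{A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function}, ESAIM: Control, Optimisation and Calculus of Variations 24, 463--477 (2018)
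\bibitem{bk} R.I. Bo\c{t}, L. Kanzler, \emph{A forward-backward dynamical approach for nonsmooth problems with block structure coupled by a smooth function}, arXiv:2001.10051 (2020)
\bibitem{bcc} A. Bressan, A. Cellina, G. Colombo, \emph{Upper semicontinuous differential inclusions without convexity}, Proceedings of the American Mathematical Society 106, 771--775 (1989)
\bibitem{bcd} E. Bru\'e, M. Colombo, C. De Lellis, \emph{Positive solutions of transport equations and classical nonuniqueness of characteristic curves}, arXiv:2003.00539 (2020)
\bibitem{cc} L. Caravenna, G. Crippa, \emph{A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation}, Communications in Partial Differential Equations 46, 1488--1520 (2021)
\bibitem{cs} P. Cardaliaguet, P.E. Souganidis, \emph{On first order mean field game systems with a common noise}, Annals of Applied Probability 32, 2289--2326 (2022)
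\bibitem{dl} R.J. DiPerna, P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Inventiones Mathematicae 98, 511--547 (1989)
\bibitem{gl} G. Glaeser, \emph{\'Etude de quelques alg\`ebres tayloriennes}, Journal d'Analyse Math\'ematique 6, 1--124 (1958)
\bibitem{ko} L.V. Kovalev, J. Onninen, \emph{On invertibility of Sobolev mappings}, Journal f\"ur die reine und angewandte Mathematik 656, 1--16 (2011)
\bibitem{ls} P.-L. Lions, B. Seeger, \emph{Transport equations and flows with one-sided Lipschitz velocity fields}, arXiv:2306.13288 (2023)
\bibitem{niu} Y.-S. Niu, \emph{Continuous-time dynamics of the difference-of-convex algorithm}, arXiv:2604.06926 (2026)
\bibitem{rw} R.T. Rockafellar, R.J.-B. Wets, \emph{Variational Analysis}, Springer (1998)
\end{thebibliography}

\end{document}
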